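\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\title{\large\bfseries CONTROL OF FINITELY MANY AVERAGES OF THE PLANAR CAHN--HILLIARD SYSTEM BY POINT SOURCES: SYMMETRY IS THE ONLY OBSTRUCTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
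\maketitle

\begin{abstract}
We consider the Cahn--Hilliard system with the quartic double well potential in a smooth bounded planar domain, driven by Dirac masses at finitely many fixed points. We determine exactly when finitely many averages of the final state, taken against weights in $H^1$, can be given arbitrary values. This is possible, from any initial state in $L^2$ and in any positive time, if and only if the weights remain linearly independent after averaging over the isometries of the domain that fix the sources. In particular, a single point source controls all such finite-dimensional projections if and only if no nontrivial isometry of the domain fixes it. No spectral or genericity assumption is made, and the result covers configurations in which the linearised system is not controllable. The proof combines a large amplitude limit, a third order analysis of the adjoint system at the sources and a rigidity theorem for the Neumann Laplacian.
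\end{abstract}

\setcounter{section}{1}
\section*{Introduction}

Fix a bounded connected open set $\Omega\subset\R^2$ of class $C^\infty$ and distinct points $y_1,\dots,y_m\in\Omega$, $m\ge1$. The system studied in this paper is
\begin{align}
\varphi'+\Delta^2\varphi-\Delta F'(\varphi)&=\sum_{j=1}^mU_j(t)\delta_{y_j}\quad\text{in }\Omega\times(0,T),\label{ch1}\\
\frac{\partial\varphi}{\partial\n}=\frac{\partial\Delta\varphi}{\partial\n}&=0\quad\text{on }\partial\Omega\times(0,T),\\
\varphi(0)&=\varphi_0\quad\text{in }\Omega,\label{ch3}
\end{align}
where $F'(s)=s^3-\beta s$ and $\beta\in\R$. Every double well potential $c(1-s^2)^2$, $c>0$, takes this form after $\varphi$ is multiplied by a constant. Given weights $\eta_1,\dots,\eta_k\in H^1(\Omega)$ and a target $\omega\in\R^k$, we look for a control $U=(U_1,\dots,U_m)$ such that
\begin{equation}\label{target}
\int_\Omega\varphi(x,T)\eta_i(x)\,dx=\omega_i,\qquad1\le i\le k.
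\end{equation}
The weights may be eigenfunctions, or they may describe arbitrarily small sensors around observation points.

There is an evident obstruction. Let $G$ be the compact group of Euclidean isometries that map $\Omega$ onto itself and fix each $y_j$. If $\varphi_0$ is $G$-invariant, then so is the solution, and \eqref{target} only involves the averages
\[
\eta_i^G=\int_G\eta_i\circ h\,dh .
\]
Our main result, Theorem \ref{main}, says that there is no other obstruction. \emph{If $\eta_1^G,\dots,\eta_k^G$ are linearly independent, then \eqref{target} can be achieved for all $T>0$, $\varphi_0\in L^2(\Omega)$ and $\omega\in\R^k$. Otherwise even approximate controllability fails, for every $T$ and $\varphi_0$.} Thus one source, placed anywhere in a domain without symmetry, controls any number of independent averages. Three non-collinear sources do so in every domain.

The question comes from the work of Dharmatti and Greeshma K \cite{DG} on approximate controllability at finitely many observation points. Following \cite{FPZ,DR}, they treat distributed controls when $F'$ grows at most linearly, which excludes the double well. For Dirac controls they treat only a linearised system. Their last theorem is stated without a condition on the points, but some condition is needed: in a disc, with constant coefficients, zero initial state and a source at the centre, the solution is radial. This led us to ask what the right condition is for the nonlinear system. Our observations differ from theirs, because the weights must lie in $H^1(\Omega)$. Evaluation at a point is not covered. We also make no claim about the unobserved part of the state, which is large in our construction.

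For linear parabolic equations with constant coefficients, the criterion for pointwise control is spectral: no eigenfunction may vanish at all the sources \cite{LiP}. This condition is unstable under motion of the sources, and a single source never satisfies it when there is a multiple eigenvalue. For semilinear heat equations, Zuazua \cite{Z} reaches finitely many constraints exactly, with distributed controls and globally Lipschitz nonlinearities. Khapalov obtains approximate controllability by a scalar control in one dimension under logarithmic growth conditions \cite{Kh1}, and studies projections of superlinear equations with distributed controls \cite{Kh2}.

Global results for polynomial nonlinearities and finitely many controls have been obtained by the saturation method of Agrachev and Sarychev \cite{AS}, which goes back to \cite{JK}; see also \cite{Sh,N,BDP}. For the Cahn--Hilliard equation on the torus $\mathbb T^d$, Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT} prove in this way the approximate controllability of the whole state by $2d+1$ Fourier modes. Those controls act on the entire domain. The method multiplies control profiles with one another, so it does not apply to Dirac masses. We know of no earlier global controllability result for the double well equation with point sources.

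At large amplitude, \eqref{ch1} is close to the porous medium equation, which is homogeneous. We control this limit and then rescale, in the spirit of Coron's passage from the Euler to the Navier--Stokes equations \cite{C}. Large solutions are also used to control slow diffusion in \cite{CDDM}. Three difficulties have to be overcome.
\begin{itemize}
\item The limit equation is degenerate. We need its linearisation along a solution that spreads from the sources into a zero background, and we need this linearisation to have dense range.
\item The first variation does not see eigenfunctions that vanish at the sources. We extract further information from the third variation, using two short pulses and one slow perturbation. This is related to Goh's conditions \cite{Goh} and to higher order linearisation in inverse problems \cite{KLU}.
\item That information concerns only the angular Fourier components near a source. It has to be turned into an isometry of the whole domain.
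\end{itemize}

Section 2 deals with the limit equation and its linearisation. Section 3 contains the rigidity theorem. In Section 4 we find the closed linear span of the states reached by nonnegative controls. In Section 5 we pass from this span to exact controllability, by an induction that uses controls of widely separated sizes.

\medskip\noindent\textbf{Preliminaries:} We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, and $V=H^1(\Omega)$. Eigenfunctions and the semigroup $e^{t\Delta}$ always refer to the Neumann Laplacian. Let $\bar v$ be the mean of $v\in V'$, and let $\mathcal N$ be the inverse of $-\Delta$ on $V'_0=\{v\in V':\bar v=0\}$. We give $V'$ the Hilbert norm
\[
\|v\|_*^2=\langle v-\bar v,\mathcal N(v-\bar v)\rangle+\bar v^2 ,
\]
and denote by $V'_G$ the subspace of $G$-invariant elements. For $q\in L^1(\Omega)$, $\Delta q$ is the functional $\rho\mapsto\int q\Delta\rho$ on smooth functions with $\partial_\n\rho=0$. With this convention $\delta_y=|\Omega|^{-1}-\Delta\gamma_y$, where the Green function $\gamma_y$ belongs to $L^p(\Omega)$ for all $p<\infty$.

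Let $Q=\Omega\times(0,\Theta)$ and $p\in\{2,4\}$. If $z\in L^p(Q)$ and $z'=\Delta q$ with $q\in L^{p'}(Q)$, then $z\in C([0,\Theta];V')$, the mean $\bar z$ is constant, and
\begin{equation}\label{energy}
\frac12\frac d{dt}\|z\|_*^2=-\int_\Omega q\,(z-\bar z)\,dx .
\end{equation}

For $\varphi_0\in H$ and $U\in L^2(0,T;\R^m)$, the system \eqref{ch1}--\eqref{ch3} has a unique weak solution in $C([0,T];H)\cap L^2(0,T;H^2(\Omega))$, and $U\mapsto\varphi(T)\in V'$ is continuous. The usual Galerkin proof \cite[Chapter III]{Te} applies, because $\delta_y$ is bounded on $H^2(\Omega)$. Testing with $\varphi$ gives $\|\varphi(t)\|\le e^{Ct}\|\varphi_0\|$ when $U=0$. By \eqref{energy}, two solutions with the same control and the same mean satisfy
\begin{equation}\label{contr}
\|\varphi(t)-\tilde\varphi(t)\|_*\le e^{Ct}\|\varphi_0-\tilde\varphi_0\|_* .
\end{equation}
In both estimates $C$ depends only on $\beta$.

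\section{The porous medium system with a pointwise control}

\subsection{Wellposedness and the large amplitude limit}

The substitution $\varphi(t)=Mv(3M^2t)$, $U(t)=3M^3u(3M^2t)$, $\epsilon=M^{-2}$ turns \eqref{ch1} into
\begin{equation}\label{che}
v'=\tfrac13\Delta\big(v^3-\epsilon\beta v-\epsilon\Delta v\big)+\sum_ju_j\delta_{y_j}.
\end{equation}
The formal limit as $\epsilon\to0$, with the Neumann condition, is
\begin{equation}\label{pme}
v'=\tfrac13\Delta(v^3)+\sum_ju_j\delta_{y_j}.
\end{equation}
The mean of a solution of \eqref{pme} is explicit, and $\gamma_{y_j}\in L^{4/3}(\Omega)$. Hence the theory of monotone operators \cite[Chapter 2]{Li} applies to $v-\bar v$, with pivot space $V_0'$. For $v(0)\in V'$ and $u\in L^2(0,\Theta;\R^m)$ it gives a unique solution in $L^4(Q)\cap C([0,\Theta];V')$.

By \eqref{energy} and the inequality $(a^3-b^3)(a-b)\ge\frac14(a-b)^4$, the solution depends continuously in this space on $v(0)$, on $u$ and on the functions $\gamma_{y_j}\in L^{4/3}(\Omega)$. We may therefore mollify the Dirac masses. For nonnegative data and controls, this approximates the solution by positive classical solutions and yields the comparison principle. Finally, for every real $M\ne0$,
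\begin{equation}\label{scale}
(v,u)\text{ solves \eqref{pme}}\quad\Longrightarrow\quad\big(Mv(M^2t),\,M^3u(M^2t)\big)\text{ solves \eqref{pme}}.
\end{equation}

\begin{lemma}\label{limit}
Let $v_n$ solve \eqref{che} with $\epsilon_n\downarrow0$, controls $u_n\to u$ in $L^2(0,\Theta;\R^m)$, and initial data in $H$ that tend to $0$ in $V'$. Then $v_n$ converges in $C([0,\Theta];V')$ to the solution $v$ of \eqref{pme} with control $u$ and $v(0)=0$.
\end{lemma}

\begin{proof}
For $\sigma>0$ put $\tilde v_n=e^{\sigma\Delta}v+\bar v_n-\bar v$. The difference $z=v_n-\tilde v_n$ has mean zero and satisfies
\begin{gather*}
z'=\tfrac13\Delta\big(v_n^3-\tilde v_n^3-\epsilon_n\beta v_n-\epsilon_n\Delta v_n\big)+\Delta R_n,\\
R_n=\tfrac13\tilde v_n^3-\sum_ju_{n,j}\gamma_{y_j}-e^{\sigma\Delta}\Big(\tfrac13v^3-\sum_ju_j\gamma_{y_j}\Big).
\end{gather*}
Since $-(\nabla v_n,\nabla z)\le\frac14\|\nabla\tilde v_n\|^2$, identity \eqref{energy} gives
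\[
\frac12\frac d{dt}\|z\|_*^2+\frac1{12}\|z\|_{L^4}^4\le\frac{\epsilon_n}3\Big(\beta(z+\tilde v_n,z)+\frac14\|\nabla\tilde v_n\|^2\Big)+\|R_n\|_{L^{4/3}}\|z\|_{L^4}.
\]
For fixed $\sigma$, the sequence $\tilde v_n$ is bounded in $L^4(0,\Theta;V)$. By Young's inequality,
\[
\limsup_n\,\sup_t\|z\|_*^2\le C\limsup_n\|R_n\|_{L^{4/3}(Q)}^{4/3}.
\]
As $\sigma\to0$, the right side tends to zero and $e^{\sigma\Delta}v\to v$ in $C([0,\Theta];V')$.
\end{proof}

\subsection{The linear problem}

We call a control $u$ \emph{admissible} if all its components are smooth and strictly positive on $[0,\Theta]$. In this subsection $u$ is admissible and $w\ge0$ is the solution of \eqref{pme} with $w(0)=0$. We begin with a variant of the estimate of B\'enilan and Crandall \cite{BC}.

\begin{lemma}\label{mono}
There is $\kappa>0$ such that $e^{\kappa t}w$ is nondecreasing in $t$. Moreover $w(t)\in L^4(\Omega)$ for all $t\in[0,\Theta]$.
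\end{lemma}

\begin{proof}
Extend $u$ to an admissible control on a longer interval, and choose $\kappa$ with $u_j'+3\kappa u_j\ge0$ for all $j$. Replace the initial state by a positive constant, and the Dirac masses by nonnegative functions in $C_c^\infty(\Omega)$. Let $f$ be the resulting source. The solution is now smooth and positive, and $\zeta=w'+\kappa w$ satisfies
\[
\zeta'-\Delta(w^2\zeta)+2\kappa\zeta=f'+3\kappa f+2\kappa^2w\ge0,\qquad\partial_\n\zeta=0,\qquad\zeta(0)\ge0 .
\]
So $\zeta\ge0$, and the monotonicity passes to the limit. The last assertion follows, because $w(t)\in L^4(\Omega)$ for some $t>\Theta$.
\end{proof}

The linearised equation is $z'=\Delta(w^2z)$. Its coefficient is unbounded and may vanish on open sets. We treat the product $wz$ as a second unknown $\zeta$.

\begin{definition}[Weak solution of the linearised system]\label{def}
A solution with initial state $z_0\in V'$ is a pair $(z,\zeta)$, with $z:[0,\Theta]\to V'$ weakly continuous and $\zeta\in L^2(Q)$, such that
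\begin{gather}
z(t)=z_0+\Delta\int_0^tw\zeta\,ds\qquad\text{for all }t,\label{d1}\\
\int_0^\Theta\langle z,wg\rangle\,dt=\int_Q\zeta g\qquad\text{whenever }g\in L^2(Q)\text{ and }wg\in L^2(0,\Theta;V).\label{d2}
\end{gather}
\end{definition}

Condition \eqref{d2} forces $\zeta=0$ where $w=0$. The definition is unchanged if $(w,\zeta,dt)$ is replaced by $(e^{\kappa t}w,e^{\kappa t}\zeta,e^{-2\kappa t}dt)$. In arguments that involve only this definition, we may therefore assume that $w$ is nondecreasing in $t$.

\begin{prop}\label{lin}
For each $z_0\in V'$ there is a unique solution $(z,\zeta)$, and $L_sz_0:=z(s)$ defines a bounded linear operator on $V'$. Moreover:
\begin{enumerate}[label=\roman*)]
\item Let $0\ne\epsilon_n\to0$, $s_n\to s$ in $[0,\Theta]$ and $z_{0,n}\to z_0$ in $V'$. If $v_n$ solves \eqref{pme} with control $u$ and initial state $\epsilon_nz_{0,n}$, then $(v_n(s_n)-w(s_n))/\epsilon_n\rightharpoonup L_sz_0$ in $V'$.
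\item For each $s\in[0,\Theta]$, $L_s(V'_G)$ is a dense subspace of $V'_G$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Uniqueness.} Assume that $w$ is nondecreasing and $z_0=0$. Extend all functions by zero for $t<0$. With the convention $0/0=0$, put
\[
g_\tau(t)=\frac1\tau\int_{t-\tau}^t\frac{w(s)}{w(t)}\,\zeta(s)\,ds .
\]
The quotient lies in $[0,1]$, and it tends to $1$ as $s\uparrow t$ almost everywhere on $\{w>0\}$. Hence $g_\tau\to\zeta$ in $L^2(Q)$ as $\tau\to0$. By \eqref{d1}, $z(t)-z(t-\tau)=\tau\Delta(wg_\tau)(t)$. It follows that $wg_\tau\in L^\infty(0,\Theta;V)$ and
\[
\|z(t)\|_*^2-\|z(t-\tau)\|_*^2\le2\big(z(t)-z(t-\tau),z(t)\big)_*=-2\tau\langle z(t),(wg_\tau)(t)\rangle .
\]
The integral of the left side over $(0,\Theta)$ is nonnegative. By \eqref{d2}, $\int_Q\zeta g_\tau\le0$. Letting $\tau\to0$ gives $\zeta=0$, and so $z=0$.

\emph{Existence and proof of i).} The quotient $z_n=(v_n-w)/\epsilon_n$ solves $z_n'=\Delta(a_nz_n)$, where
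\[
a_n=w^2+\epsilon_nwz_n+\tfrac13\epsilon_n^2z_n^2\ge\max\big(\tfrac14w^2,\tfrac1{12}\epsilon_n^2z_n^2\big).
\]
The sequence $a_n$ is bounded in $L^2(Q)$, because $v_n\to w$ in $L^4(Q)$. By \eqref{energy},
\[
\frac d{dt}\|z_n\|_*^2+\int_\Omega a_nz_n^2\le\bar z_n^{\,2}\int_\Omega a_n .
\]
So $z_n$, $wz_n$ and $|\epsilon_n|^{1/2}z_n$ are bounded in $L^\infty(0,\Theta;V')$, $L^2(Q)$ and $L^4(Q)$ respectively. By H\"older's inequality, $a_nz_n-w^2z_n=O(|\epsilon_n|^{1/2})$ in $L^{4/3}(Q)$. The equation also shows that the pairings of $z_n(t)$ with each eigenfunction are equicontinuous in $t$.

Along a subsequence, therefore, $wz_n\rightharpoonup\zeta$ in $L^2(Q)$, and $z_n(t)\rightharpoonup z(t)$ in $V'$ uniformly in $t$. The limit satisfies \eqref{d1}, \eqref{d2} and $\|z(t)\|_*\le C\|z_0\|_*$. By uniqueness, the whole sequence converges and $L_s$ is linear.

\emph{Proof of ii).} The operator $L_s$ preserves the mean and commutes with the action of $G$. It is therefore enough to prove that $L_s(V'_0)$ is dense in $V'_0$. We may assume that $s>0$ and that $w$ is nondecreasing. We use logarithmic convexity, as in \cite{AN}.

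Divide $[0,s]$ into $N$ equal intervals $(t_{i-1},t_i]$, and put $w_N=\min(w(t_i),N)+1/N$ on the $i$-th one. Then $w_N$ is nondecreasing in $t$,
\[
\min(w,1)\le w_N\le w(s)+1,
\]
and $w_N\to w$ almost everywhere and in $L^4$. Let $A_N(t)$ be the self-adjoint operator in $V'_0$ associated with the closed form $\int_\Omega w_N(t)^2z^2$ on $H\cap V_0'$. Let $L^N$ be the propagator of $z'+A_Nz=0$ from time $0$ to time $s$.

For $0\ne q_s\in V'_0$, solve $q'=A_Nq$ backwards from $q(s)=q_s$. Then $q(0)=(L^N)^*q_s$, and
\[
\frac d{dt}\log\|q\|_*=\frac{\int_\Omega w_N^2q^2}{\|q\|_*^2}.
\]
This quotient is nondecreasing on each interval by the spectral theorem, and its jumps at the points $t_i$ are nonnegative. Thus $\log\|q\|_*$ is convex, and
\[
\|q(s-\tau)\|_*\le\|q_s\|_*^{1-\tau/s}\|q(0)\|_*^{\tau/s}.
\]
Fix a bounded function $\rho$ of mean zero. Since $\int_0^s\!\int_\Omega w_N^2q^2\le\|q_s\|_*^2$, we also have
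\[
|(q_s-q(s-\tau),\rho)_*|=\Big|\int_{s-\tau}^s\int_\Omega w_N^2q\rho\Big|\le C_\rho\sqrt\tau\,\|q_s\|_* .
\]
Hence for every $\alpha>0$ there is $C$, independent of $N$ and $q_s$, such that
\[
|(q_s,\rho)_*|\le\alpha\|q_s\|_*+C\|(L^N)^*q_s\|_* .
\]
By the Hahn--Banach theorem, there are $z_0^N\in V'_0$ with $\|z_0^N\|_*\le C$ and $\|L^Nz_0^N-\rho\|_*\le\alpha$.

Let $z^N$ be the corresponding solutions. Along a subsequence, $z^N(t)\rightharpoonup z(t)$ in $V'$ for all $t$, and $w_Nz^N\rightharpoonup\zeta$ in $L^2$. If $g$ is as in \eqref{d2}, then $|wg/w_N|\le|g|+|wg|$, so $wg/w_N\to g\mathbf 1_{\{w>0\}}$ in $L^2$. It follows that $(z,\zeta\mathbf 1_{\{w>0\}})$ is a solution on $[0,s]$ in the sense of Definition \ref{def}. By uniqueness, $\|L_sz(0)-\rho\|_*\le\alpha$.
\end{proof}

\section{A rigidity property of the Neumann Laplacian}

We take a point $y\in\Omega$ as the origin of polar coordinates $(r,\theta)$. We write $B_r$ for the disc of radius $r$ about $y$, and
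\[
r_0=\operatorname{dist}(y,\partial\Omega),\qquad\cH_n=\operatorname{span}\{\cos n\theta,\sin n\theta\}\subset L^2(S^1).
\]

\begin{theorem}[Rigidity]\label{rigid}
Let $P$ be an orthogonal projection in $H$ that commutes with $e^{t\Delta}$ for all $t>0$. Suppose that there is an orthogonal projection $\Pi$ in $L^2(S^1)$, leaving each $\cH_n$ invariant, such that
\begin{equation}\label{local}
(Pf)(r,\cdot)=\Pi\big(f(r,\cdot)\big)\qquad\text{for all }f\in H\text{ and almost all }r<r_0 .
\end{equation}
If $\Omega\ne B_{r_0}$, then $Pf=\sum_hc_h\,f\circ h$ for all $f\in H$, where the $c_h$ are constants and the sum is over finitely many isometries of $\Omega$ that fix $y$.
\end{theorem}

\begin{proof}
On $\partial\Omega\cap\partial B_{r_0}$ the outer normal equals the radial unit vector $e_r$. So there is $r_1>r_0$ such that $e_r\cdot\n>0$ on $\partial\Omega\cap\overline{B_{r_1}}$. A ray from $y$ that leaves $\Omega$ cannot return to it inside $B_{r_1}$. Hence $\Omega\cap B_{r_1}=\{r<R(\theta)\}$, where $R$ is continuous, and smooth where $R<r_1$. The minimum of $R$ is $r_0$, and $R$ is not constant because $\Omega\ne B_{r_0}$.

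\emph{Step 1: $P$ commutes with multiplication by $\mathbf 1_{B_r}$ for $r<r_1$.} For $r\le r_0$ this follows from \eqref{local} and self-adjointness. For $r_0<r<r_1$ we borrow an argument from the boundary control method \cite{Be}. A function $f\in H$ vanishes on $\Omega\cap B_r$ if and only if
\[
\cos(t\sqrt{-\Delta})f=0\quad\text{on }B_{r_0}\text{ for }|t|<r-r_0 .
\]
One implication is finite speed of propagation. The other is the Holmgren--John theorem \cite{J}: a solution of the wave equation that vanishes on $B_{r_0}\times(-\tau,\tau)$ vanishes near $(x,0)$ whenever $x$ is joined to $B_{r_0}$ by a segment in $\Omega$ of length less than $\tau$. The displayed condition is preserved by $P$. Since $P$ is self-adjoint, the claim follows.

\emph{Step 2: $\Pi$ commutes with multiplication by a nonconstant smooth function.} Fix $r_2\in(r_0,r_1)$. Let $\chi(r)\ge0$ be smooth, and positive exactly on $(r_0/2,r_2)$. Put $\Psi(r)=\int_0^r\chi$. By Step 1, $P$ commutes with multiplication by $\Psi$, $\chi$ and $\chi'$. It also maps $V$ to $V$ and is symmetric for the Dirichlet form. Therefore the antisymmetric form
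\[
\mathfrak a(f,g)=(\nabla(\Psi f),\nabla g)-(\nabla f,\nabla(\Psi g)),\qquad f,g\in V,
\]
satisfies $\mathfrak a(Pf,g)=\mathfrak a(f,Pg)$. Integration by parts gives
\begin{equation}\label{form}
\mathfrak a(f,g)=2(f,Ag)-\int_{\partial\Omega}\chi\,(e_r\cdot\n)\,fg,\qquad A=\chi\partial_r+\tfrac12\Big(\chi'+\frac\chi r\Big).
\end{equation}

Let $g\in C_c^\infty(\Omega)$. Then $f\mapsto\mathfrak a(f,Pg)=2(Pf,Ag)$ is continuous for the norm of $H$. Hence so is the boundary term in \eqref{form} for the pair $(f,Pg)$. That term is zero for $f\in C_c^\infty(\Omega)$, and so for all $f\in V$. The identity $\mathfrak a(g,Pf)=\mathfrak a(Pg,f)$ now reads $(g,APf)=(Pg,Af)$. Thus $AP=PA$ on $V$.

For $Y\in C^\infty(S^1)$, choose $f_Y\in V$ equal to $r^{-1/2}Y(\theta)$ for $r>r_0/4$. Then $Af_Y=\frac12\chi'f_Y$. The function $Pf_Y$ satisfies the same equation, which means that $\chi\,\partial_r(r^{1/2}Pf_Y)=0$. By \eqref{local}, $Pf_Y=r^{-1/2}\Pi Y$ on $\Omega\cap\{\chi>0\}$. Consequently
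\[
(\chi Pf_Y,f_{\tilde Y})=\int_{S^1}b\,(\Pi Y)\,\tilde Y\,d\theta,\qquad b(\theta)=\Psi(R(\theta)).
\]
The left side is symmetric in $Y$ and $\tilde Y$, so $\Pi b=b\Pi$. The function $b$ is smooth and not constant.

\emph{Step 3: $\Pi$ is a finite combination of rotations and reflections.} Since $\Pi$ preserves each $\cH_n$, its kernel has the form $k_1(\theta-\theta')+k_2(\theta+\theta')$, where $k_1$ and $k_2$ are distributions with bounded Fourier coefficients. By Step 2, the kernel is supported in the set $D=\{b(\theta)=b(\theta')\}$. Applying $\partial_\theta\mp\partial_{\theta'}$, we see that $k_1'(\theta-\theta')$ and $k_2'(\theta+\theta')$ are each supported in $D$. Thus
\[
b(\cdot+\alpha)=b\quad\text{for }\alpha\in\operatorname{supp}k_1',\qquad b(\alpha-\cdot)=b\quad\text{for }\alpha\in\operatorname{supp}k_2' .
\]
The symmetry group of $b$ in $O(2)$ is finite, so both supports are finite. As its Fourier coefficients are bounded, $k_i$ is the sum of a step function $\sigma_i$ and of Dirac masses at points of $\operatorname{supp}k_i'$.

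Choose an open interval $I$ such that $b(I)$ consists of regular values of $b$. Then $D\cap(S^1\times I)$ has measure zero, so $\sigma_1(\theta-\theta')+\sigma_2(\theta+\theta')=0$ almost everywhere on $S^1\times I$. Differentiating as before shows that $\sigma_1$ and $\sigma_2$ are constants with sum zero. Hence
\[
\Pi Y=\sum_{h\in\Gamma}c_h\,Y\circ h,
\]
where $\Gamma\subset O(2)$ is a finite group. We take $\Gamma$ to be generated by the elements $h$ with $c_h\ne0$.

\emph{Step 4: $\Gamma$ preserves $\Omega$.} Let $W$ be the component of $\bigcap_{h\in\Gamma}h\Omega$ that contains $y$. It is $\Gamma$-invariant. If $f$ is an eigenfunction, then $f$ and $Pf$ are analytic in $\Omega$ and smooth on $\overline\Omega$. So $Pf=\sum c_hf\circ h$ on $W$.

Let $X$ be the union of the axes of the reflections in $\Gamma$, and let $x\in(\partial W\cap\partial\Omega)\setminus X$. The Neumann condition for $Pf$ at $x$ reads
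\[
\sum_hc_h\,\nabla f(hx)\cdot h\n(x)=0 .
\]
This extends to all $f\in C_c^\infty(\Omega)$, whose eigenfunction expansions converge in $C^1(\overline\Omega)$. The points $hx\in\overline\Omega$ are distinct. Hence $hx\in\partial\Omega$ whenever $c_h\ne0$, and the set $(\partial W\cap\partial\Omega)\setminus X$ is $\Gamma$-invariant. The orbit of every point of $\partial W$ meets $\partial\Omega$. It follows that $\partial W\setminus X\subset\partial\Omega$.

Suppose that there is a point $x\in\partial W\cap\Omega$. It lies on exactly one axis, and in a small disc $B\subset\Omega$ about $x$ the set $\partial W$ is contained in that axis. Then $W$ contains one of the two open half-discs, and by symmetry both. So $B\subset h\overline\Omega$ for all $h\in\Gamma$. Since $\Omega$ is the interior of its closure, $B\subset h\Omega$ for all $h$. Thus $B\subset W$, a contradiction.

As $\Omega$ is connected, $W=\Omega$. So $\Gamma$ preserves $\Omega$, and the formula for $P$ extends from eigenfunctions to $H$.
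\end{proof}

\section{The span of the reachable states}

\textbf{Problem statement}: Let $\cK$ be the closure in $V'$ of the set of states that \eqref{pme} reaches from $0$, in any time, with nonnegative controls. We want to show that the linear span of $\cK$ is dense in $V'_G$.

By continuous dependence, $\cK$ is invariant under the flow of \eqref{pme} with nonnegative controls. It contains the constant $1$. Indeed, if we inject the mass $|\Omega|$ and then switch off the control, \eqref{energy} gives $\frac d{dt}\|v-1\|_*^2\le-c\|v-1\|_*^4$. We study $\cK$ near this constant, where the equation is not degenerate.

\subsection{The adjoint problem}

Let $E$ be the space of functions $v\in C^{2,1/2}(\overline\Omega)$ with $\partial_\n v=0$, and let $\cO\subset E$ be the open set of strictly positive functions. For $v_0\in\cO$, let $v(t)=S_tv_0\in\cO$ be the solution of \eqref{pme} without control.

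We use the following standard consequences of Schauder theory \cite{LSU} and the implicit function theorem. The solution $v$ is smooth for $t>0$. The Neumann fundamental solution of $z'=\Delta(v^2z)$, from time $s$ to time $t$, is smooth for $0<s<t$. On compact subsets of these time ranges, both depend smoothly on $v_0\in\cO$ in every $C^l$ norm.

We consider all the smooth constraints that $\cK$ satisfies:
\[
\cI=\{\Phi\in C^\infty(\cO;\R):\ \Phi=0\text{ on }\cK\cap\cO\}.
\]
If $\Phi\in\cI$, then $\Phi\circ S_t\in\cI$. Given $\Phi\in\cI$, $\Theta>0$ and $v_0\in\cO$, define the adjoint state $\xi$ by
\[
(\xi(t),\rho)=d(\Phi\circ S_{\Theta-t})_{v(t)}(\rho),\qquad\rho\in E,\quad0<t<\Theta .
\]
It is smooth on $\overline\Omega\times(0,\Theta)$, depends smoothly on $v_0$, and solves
\begin{equation}\label{adj}
-\xi'=v^2\Delta\xi,\qquad\partial_\n\xi=0 .
\end{equation}

Fix one of the sources $y$. Let $z_s\ge0$ be the solution of $z'=\Delta(v^2z)$ that equals $\delta_y$ at time $s$, extended by zero for $t<s$. Then $\xi(y,s)=d\Phi_{v(\Theta)}(z_s(\Theta))$. For a scalar function $u\in C_c^\infty(0,\Theta)$, the function $z_u=\int u(s)z_s\,ds$ is the unique solution in $L^2(Q)$ of
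\begin{equation}\label{zu}
z'=\Delta(v^2z)+u\delta_y,\qquad z(0)=0 .
\end{equation}
Since $\gamma_y\in H$, this is a coercive linear problem for $z-\bar z$, with pivot space $V_0'$. In particular $z_u\in L^2(Q)$ depends smoothly on the coefficient $v^2\in L^\infty(Q)$, and hence on $v_0$.

\begin{lemma}[First variation]\label{first}
For $\Phi\in\cI$ and $0<s<\Theta$, the function $v_0\mapsto\xi(y,s)$ belongs to $\cI$.
\end{lemma}

\begin{proof}
Let $v_0\in\cK\cap\cO$ and $0\le u\in C_c^\infty(0,\Theta)$. For $\epsilon>0$, let $v_\epsilon$ solve \eqref{pme} with initial state $v_0$ and source $\epsilon u\delta_y$. Then $v_\epsilon(t)\in\cK$ and $v_\epsilon\ge v\ge\min v_0$.

The quotient $z^\epsilon=(v_\epsilon-v)/\epsilon$ solves \eqref{zu} with $v^2$ replaced by $\frac13(v_\epsilon^2+v_\epsilon v+v^2)$. This coefficient is bounded below by a positive constant and tends to $v^2$ in $L^2(Q)$. By \eqref{energy}, applied to $z^\epsilon-\bar z^\epsilon$, the family $z^\epsilon$ is bounded in $L^2(Q)$. It therefore converges weakly to $z_u$.

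We improve the convergence at the final time. Choose $t_0<\Theta$ with $u=0$ on $[t_0,\Theta]$. Comparison with the rescaled solutions \eqref{scale} gives $v_\epsilon'\ge-v_\epsilon/(2(t-t_0))$ for $t>t_0$, as in \cite{BC}. Hence
\[
v_\epsilon^3\le(1-\Delta)^{-1}\Big(v_\epsilon^3+\frac{3v_\epsilon}{2(t-t_0)}\Big),
\]
first for mollified sources and then in the limit. The $L^4(\Omega)$ norm of $v_\epsilon$ does not increase after $t_0$, and $W^{2,4/3}(\Omega)\subset L^\infty(\Omega)$. So $v_\epsilon$ is bounded near $t=\Theta$, uniformly in $\epsilon$.

Parabolic regularity \cite{LSU} now bounds $v_\epsilon$, and then $z^\epsilon$, in every $C^l$ norm near $t=\Theta$. Thus $z^\epsilon(\Theta)\to z_u(\Theta)$ in $E$. Since $\Phi(v_\epsilon(\Theta))=\Phi(v(\Theta))=0$, we obtain
\[
\int_0^\Theta u(s)\,\xi(y,s)\,ds=d\Phi_{v(\Theta)}(z_u(\Theta))=0 .
\]
As $u\ge0$ is arbitrary, $\xi(y,\cdot)=0$.
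\end{proof}

From now on we take $\Theta=3$ and write $\tilde\Phi=\Phi\circ S_1$.

\begin{lemma}[Second variation]\label{second}
For $\Phi\in\cI$ and any $u\in C_c^\infty(0,2)$, the function
\[
\mathcal B_u(v_0)=2\int_0^2\!\!\int_\Omega v\,z_u^2\,\Delta\xi+d^2\tilde\Phi_{v(2)}\big(z_u(2),z_u(2)\big)
\]
belongs to $\cI$.
\end{lemma}

\begin{proof}
The function $\mathcal B_u$ is smooth by the facts recalled above. Let $v_0\in\cK\cap\cO$ and $0<s<\tau<s'<2$. By Lemma \ref{first}, $\xi(y,s')$ belongs to $\cI$ as a function of the state $v(\tau)$. We apply Lemma \ref{first} again, to this function and with final time $\tau$. It shows that $\dot\xi(y,s')=0$, where $\dot\xi$ is the derivative of $\xi$ with respect to $v(\tau)$ in the direction $z_s(\tau)$. By \eqref{adj} and the definition of $\xi$,
\[
-\dot\xi'=v^2\Delta\dot\xi+2vz_s\Delta\xi,\qquad(\dot\xi(2),\rho)=d^2\tilde\Phi_{v(2)}(z_s(2),\rho).
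\]
Testing with $z_{s'}$ gives
\[
2\int_0^2\!\!\int_\Omega v\,z_sz_{s'}\Delta\xi+d^2\tilde\Phi_{v(2)}\big(z_s(2),z_{s'}(2)\big)=0 .
\]
By symmetry this holds for all $s\ne s'$. We multiply by $u(s)u(s')$ and integrate. Fubini's theorem applies because $z_s\ge0$ and $z_{|u|}\in L^2(Q)$.
\end{proof}

\subsection{The third variation at the constant state}

Say that $q\in H$ \emph{represents} $\Phi\in\cI$ if $d\Phi_1=(q,\cdot)$ on $E$. These elements $q$ form a linear space. Let $\cT$ be its orthogonal complement in $H$.

If $q$ represents $\Phi$, then $e^{t\Delta}q$ represents $\Phi\circ S_t$. So $\cT^\perp$ and $\cT$ are invariant under $e^{t\Delta}$, and each is spanned by eigenfunctions. For any $\Phi\in\cI$ and $t>0$, the functional $d(\Phi\circ S_t)_1=d\Phi_1\circ e^{t\Delta}$ is bounded on $H$. Therefore
\begin{equation}\label{tangent}
d\Phi_1(\phi)=0\qquad\text{for all }\Phi\in\cI\text{ and all eigenfunctions }\phi\in\cT .
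\end{equation}
Lemma \ref{first} at $v_0=1$ gives, by density, $(e^{t\Delta}q)(y)=0$ for all $q\in\cT^\perp$ and $t>0$. Thus the eigenfunctions in $\cT^\perp$ vanish at $y$.

We use the polar coordinates of Section 3, with $y=0$. For a function $f$ on $B_{r_0}$, let $f_n(r,\cdot)$ be the component of $f(r,\cdot)$ in $\cH_n$. If $f$ is smooth, then $f_n=r^nY_n[f]+O(r^{n+2})$ for some $Y_n[f]\in\cH_n$. If $f$ is an eigenfunction, Bessel's equation shows that $f_n(r,\cdot)$ is a multiple of $Y_n[f]$ for all $r<r_0$. Put
\[
\Sigma_n=\operatorname{span}\{Y_n[\phi]:\phi\in\cT\text{ an eigenfunction}\},
\]
and define $\Sigma_n'$ in the same way from $\cT^\perp$. Then $f_n$ takes values in $\Sigma_n$ for all $f\in\cT$, and in $\Sigma_n'$ for all $f\in\cT^\perp$. We have just seen that $\Sigma_0'=\{0\}$.

\begin{prop}\label{third}
For every $n\ge0$, the spaces $\Sigma_n$ and $\Sigma_n'$ are orthogonal in $L^2(S^1)$.
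\end{prop}

\begin{proof}
Suppose not, and let $n\ge1$ be the smallest index for which this fails. There is an eigenfunction $\phi\in\cT$ such that the continuous functional
\[
q\mapsto\int_{S^1}Y_n[\phi]\,Y_n[\Delta e^{2\Delta}q]\,d\theta
\]
does not vanish on $\cT^\perp$. It is then nonzero at some $q$ that represents a function $\Phi\in\cI$.

\emph{Step 1: the identity.} For $v_0=1+\sigma\phi$ we expand, to first order in $\sigma$,
\[
v=1+\sigma f,\qquad\xi=\xi^0+\sigma\xi^1,\qquad z_u=z^0+\sigma z^1 ,
\]
and we put $g=\Delta\xi^0$. Then $f(t)=e^{t\Delta}\phi\in\cT$ and $g(t)=\Delta e^{(3-t)\Delta}q\in\cT^\perp$. Moreover
\begin{equation}\label{var}
(\partial_t-\Delta)z^0=u\delta_0,\qquad(\partial_t-\Delta)z^1=2\Delta(fz^0),\qquad(\partial_t+\Delta)\xi^1=-2fg .
\end{equation}
By \eqref{tangent} and Lemma \ref{first}, $\xi^1(y,t)=0$ for all $t$. By \eqref{tangent} and Lemma \ref{second},
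\begin{equation}\label{id}
\int_0^2\!\!\int_\Omega(fg+\Delta\xi^1)(z^0)^2+2\int_0^2\!\!\int_\Omega g\,z^0z^1=O\big(\|z^0(2)\|_E^2+\|z^1(2)\|_E^2\big),
\end{equation}
with a constant that does not depend on $u$.

\emph{Step 2: a short pulse.} Let $N=n+3$ and $0\ne\psi\in C_c^\infty(0,1)$. We take $u(t)=\psi^{(N)}((t-1)/\rho)$ and let $\rho\to0$. Let $K_t$ be the heat kernel of $\R^2$, extended by zero for $t<0$, and set
\[
Z(x,t)=\int\psi^{(N)}(s)K_{t-s}(x)\,ds,\qquad Z_\rho(x,t)=Z\Big(\frac x{\sqrt\rho},\frac{t-1}\rho\Big).
\]
Then $(\partial_t-\Delta)Z_\rho=u\delta_0$ in $\R^3$. The function $Z$ is radial, vanishes for $t<0$, and has at most a logarithmic singularity at $x=0$. It is $O((t+r^2)^{-N-1})$ at infinity. Hence $(1+|t|+r^2)^{n+1}Z^2$ is integrable, and
\[
\Lambda:=\int_{\R^3}r^{2n}Z^2\in(0,\infty).
\]

Call a family of distributions on $\R^3$ negligible if it is $O(\rho^N)$ in $\mathcal D'(\R^3)$, and also in every $C^l$ norm on each compact set that omits the point $(x,t)=(0,1)$. The family $Z_\rho$ is negligible, because
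\[
Z_\rho=\rho^N\partial_t^N\int\psi\Big(\frac{s-1}\rho\Big)K_{t-s}\,ds .
\]
Let $\chi\in C_c^\infty(B_{r_0}\times(0,2))$ be radial in $x$ and equal to $1$ near $(0,1)$. Let $\cM=2\Delta(\partial_t-\Delta)^{-1}$ be convolution with $2\Delta K$. This operator is bounded on $L^2(\R^3)$ and commutes with $O(2)$ and with parabolic dilations. Its kernel is smooth away from the origin, so $\cM(\chi fZ_\rho)$ is negligible too.

By \eqref{var}, the difference $z^0-\chi Z_\rho$ solves a heat equation in $\Omega\times(0,2)$ whose source and Neumann data vanish near $t=0$ and are $O(\rho^N)$ in every $C^l$ norm. It is therefore $O(\rho^N)$ in $C^l(\overline\Omega\times[0,2])$ for every $l$. The same reasoning then applies to $z^1-\cM(\chi fZ_\rho)$. Thus \eqref{id} becomes
\begin{equation}\label{id2}
I_1+2I_2=O(\rho^{n+3}),
\end{equation}
where
\[
I_1=\int_{\R^3}\chi^2Z_\rho^2\,(fg+\Delta\xi^1),\qquad I_2=\int_{\R^3}\cM(\chi fZ_\rho)\,\chi gZ_\rho .
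\]

\emph{Step 3: the term $I_1$.} By the minimality of $n$, the components $f_j$ and $g_j$ are orthogonal on each circle for $j<n$. So the circular mean of $fg$ is $c(t)r^{2n}+O(r^{2n+2})$, where
\[
c(t)=\frac1{2\pi}\int_{S^1}Y_n[f(t)]\,Y_n[g(t)]\,d\theta .
\]
Our choice of $\phi$ and $q$ gives $c(1)\ne0$.

Let $\sum_j\pi_j(t)r^{2j}$ be the Taylor series of the circular mean of $\xi^1$. We know that $\pi_0=0$. By \eqref{var}, $4(j+1)^2\pi_{j+1}=-\pi_j'$ for $j<n$, so $\pi_1=\dots=\pi_n=0$. The circular mean of $fg+\Delta\xi^1=-fg-\partial_t\xi^1$ is therefore $-c(t)r^{2n}+O(r^{2n+2})$. After rescaling,
\[
I_1=-c(1)\Lambda\rho^{n+2}+O(\rho^{n+3}).
\]

\emph{Step 4: the term $I_2$.} The operator $\cM$ maps a function $a(r,t)Y(\theta)$, with $Y\in\cH_j$, to a function of the same form with the same $Y$. So the angular components of order less than $n$ contribute nothing to $I_2$. Consider the harmonic polynomials
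\[
p=r^nY_n[f(1)],\qquad\tilde p=r^nY_n[g(1)].
\]
The remaining parts of $\chi f$ and $\chi g$ differ from $p$ and $\tilde p$ by $O(r^{n+1}+r^n|t-1|)$ in the norm of $L^2(S^1)$. Since $\cM$ is bounded and commutes with dilations,
\[
I_2=\rho^{n+2}\int_{\R^3}\cM(pZ)\,\tilde pZ+O(\rho^{n+5/2}).
\]

We compute the integral. For $t>0$ we have $(\partial_t-\Delta)(pK)=\frac nt\,pK$, and hence $(\partial_t-\Delta)\big(t\Delta(pK)\big)=(n+1)\Delta(pK)$. As $t\Delta(pK_t)\to0$ in $L^1(\R^2)$ when $t\to0$, it follows that
\[
\cM(pK)=\frac{2t}{n+1}\Delta(pK)=\frac2{n+1}\,p\,(t\partial_t-n)K .
\]
Put $J(s,s')=\int_{\R^2}p\tilde p\,K_sK_{s'}\,dx$. For each $t$,
\[
\int_{\R^2}\cM(pZ)\,\tilde pZ\,dx=\frac2{n+1}\int_0^\infty\!\!\int_0^\infty\psi^{(N)}(t-s)\,\psi^{(N)}(t-s')\,(s\partial_s-n)J\,ds\,ds' .
\]
The function $J$ is symmetric and homogeneous of degree $n-1$. By Euler's identity, we may replace $s\partial_sJ$ in the last integral by $\frac{n-1}2J$. Since $\frac2{n+1}\big(\frac{n-1}2-n\big)=-1$, the right side equals $-\int_{\R^2}p\tilde pZ^2\,dx$. Therefore
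\[
I_2=-c(1)\Lambda\rho^{n+2}+O(\rho^{n+5/2}).
\]

Now \eqref{id2} gives $3c(1)\Lambda=0$, which is a contradiction.
\end{proof}

\begin{theorem}\label{span}
Let $\ell$ be a nonzero continuous linear functional on $V'_G$. There are an admissible control and a time $s>0$ such that the solution $w$ of \eqref{pme} with $w(0)=0$ satisfies $\ell(w(s))\ne0$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection onto $\cT$. We first show that $P$ fixes every $G$-invariant function. By Proposition \ref{third}, condition \eqref{local} holds at each source, with $\Pi$ the projection onto $\bigoplus_n\Sigma_n$. Since $\Sigma_0'=\{0\}$, the radial part of $1-P1$ vanishes near the source, and so $\Pi1=1$.

If $m=1$ and $\Omega$ is a disc centred at $y_1$, then \eqref{local} holds on all of $\Omega$, and $P$ fixes the radial functions.

Otherwise Theorem \ref{rigid} applies at every source, except possibly one source at the centre of a disc $\Omega$. That point is fixed by all isometries of $\Omega$. The operators $f\mapsto f\circ h$ of distinct isometries are linearly independent, so the representation $Pf=\sum c_hf\circ h$ is unique. Hence every $h$ with $c_h\ne0$ fixes all the sources, that is, $h\in G$. Also $\sum c_h=1$, because $\Pi1=1$. So again $P$ fixes every $G$-invariant function.

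Write $\ell=\langle\cdot,\eta\rangle$, with $\eta\in V$ nonzero and $G$-invariant. Then $\eta\in\cT$. Admissible controls are dense among the nonnegative ones. If the theorem were false, $\ell$ would therefore vanish on $\cK$. The function $v\mapsto(v,\eta)$ would belong to $\cI$ and be represented by $\eta$. Thus $\eta\in\cT^\perp$, which forces $\eta=0$.
\end{proof}

\section{Exact controllability with a pointwise control}

\subsection{The limit problem}

Controls may now take both signs. Let $D$ be a compact set. We call a family $(v_a)_{a\in D}$ \emph{attainable} if there are $\Theta>0$ and a continuous map $a\mapsto u_a\in L^2(0,\Theta;\R^m)$ such that $u_a$ steers \eqref{pme} from $0$ to $v_a$. Then $a\mapsto v_a$ is continuous with values in $V'_G$.

The following construction gives new attainable families. Take an admissible control $u$, with $w$ and $L_s$ as in Section 2.2, a time $s>0$, and a continuous function $M:D\to\R\setminus\{0\}$. After $u_a$, apply the control $M(a)^3u(M(a)^2t)$ during the time $s/M(a)^2$. Call the final state $\hat v_a$. An initial period of zero control makes the total duration independent of $a$, so the family $(\hat v_a)$ is attainable.

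By \eqref{scale}, $\hat v_a/M(a)$ is the state at time $s$ of the solution with control $u$ and initial state $v_a/M(a)$. So Proposition \ref{lin} and the compactness of $D$ give
\begin{equation}\label{add}
\hat v_a-M(a)\,w(s)\rightharpoonup L_{s_0}v_a\qquad\text{as }s\to s_0\text{ and }\min_D|M|\to\infty .
\end{equation}
The convergence is uniform in $a$ against each continuous linear functional.

We use \eqref{add} to gain one observation at a time. The amplitude $M$ must not pass through zero. For this reason the induction carries along some affine functions that have to stay away from zero.

\begin{prop}\label{induct}
Let $k\ge0$, let $\ell:V'_G\to\R^k$ be continuous, linear and onto, and let $\omega\in\R^k$. Let $g_1,\dots,g_d$, $d\ge0$, be continuous affine functions on $V'_G$, none of which is constant on $\ker\ell$. Then there is $\alpha>0$ with the following property. For every $\epsilon>0$ there is an attainable family on $D=\{a\in\R^k:|a-\omega|\le\alpha\}$ such that
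\[
|\ell(v_a)-a|\le\epsilon,\qquad|g_i(v_a)|\ge\alpha\qquad(a\in D,\ 1\le i\le d).
\]
\end{prop}

\begin{proof}
Let $g_i^0$ be the linear part of $g_i$. We argue by induction on $k$.

If $k=0$, we need one attainable state at which no $g_i$ vanishes. We find it by induction on $d$, the case $d=0$ being trivial. By Theorem \ref{span}, we can choose $w$ and $s$ with $g_d^0(w(s))\ne0$. Fewer than $d$ indices satisfy $g_i^0(w(s))=0$. The corresponding functions $g_i\circ L_s$ are not constant, by Proposition \ref{lin} ii). So they are all nonzero at some attainable state $v$. By \eqref{add}, all the numbers $g_i(\hat v)$ are nonzero when $M$ is large.

Let $k\ge1$. By Theorem \ref{span}, we can choose $w$ and $s^*$ with $\ell(w(s^*))\ne0$. Let $s_0\in[0,s^*)$ be the last time before $s^*$ at which $\ell(w(\cdot))$ vanishes. Take $s_n\downarrow s_0$, so that the numbers $\lambda_n=|\ell(w(s_n))|$ are positive and tend to zero. After passing to a subsequence and making an orthogonal change of coordinates in $\R^k$, we have
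\[
\frac{\ell(w(s_n))}{\lambda_n}\to(0,\dots,0,1),\qquad\frac{g_i^0(w(s_n))}{\lambda_n}\to\kappa_i\in[-\infty,\infty].
\]

Write $L=L_{s_0}$, $\ell=(\ell',\ell_k)$, $a=(a',a_k)$ and $\omega=(\omega',\omega_k)$. Put
\[
\tilde g_0=\omega_k-\ell_k\circ L,\qquad\tilde g_i=g_i\circ L+\kappa_i\tilde g_0\quad\text{when }\kappa_i\text{ is finite}.
\]
Since $L$ has dense range in $V'_G$, the map $\ell'\circ L$ is onto $\R^{k-1}$. None of the functions $\tilde g_i$ is constant on its kernel. Otherwise, again by density, $\ell_k$ or $g_i^0-\kappa_i\ell_k$ would be a linear combination of $\ell_1,\dots,\ell_{k-1}$, contrary to the assumptions.

The induction hypothesis, applied to $\ell'\circ L$, $\omega'$ and the $\tilde g_i$, gives a number $\tilde\alpha>0$. Choose $0<\alpha<\tilde\alpha/2$ such that $|\kappa_i|\alpha\le\tilde\alpha/2$ for all finite $\kappa_i$. Given $\epsilon$, let $(v_{a'})$ be the family that the induction hypothesis provides for the accuracy $\epsilon/2$. For $a\in D$ define
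\[
c(a)=a_k-\ell_k(Lv_{a'})=a_k-\omega_k+\tilde g_0(v_{a'}).
\]
This function is continuous, and $|c|\ge\tilde\alpha/2$.

We apply \eqref{add} with $s=s_n$ and $M(a)=c(a)/\lambda_n$. As $n\to\infty$, uniformly on $D$,
\[
\ell(\hat v_a)\to\big(\ell'(Lv_{a'}),\,a_k\big).
\]
If $\kappa_i$ is infinite, then $|g_i(\hat v_a)|\to\infty$ uniformly. If $\kappa_i$ is finite, then $g_i(\hat v_a)$ converges uniformly to
\[
g_i(Lv_{a'})+\kappa_ic(a)=\tilde g_i(v_{a'})+\kappa_i(a_k-\omega_k),
\]
whose modulus is at least $\tilde\alpha/2>\alpha$. So the family $(\hat v_a)$ has the required properties for large $n$.
\end{proof}

\subsection{The Cahn--Hilliard problem}

We can now state and prove the main result. The last step uses Brouwer's theorem, as in \cite{AS,Sh}.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be bounded, connected and smooth, and let $F'(s)=s^3-\beta s$. Let $G$ be the group of isometries of $\Omega$ that fix each of the sources $y_1,\dots,y_m\in\Omega$. For $\eta_1,\dots,\eta_k\in H^1(\Omega)$, the following are equivalent.
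\begin{enumerate}[label=\roman*)]
\item The averages $\eta_1^G,\dots,\eta_k^G$ are linearly independent.
\item For all $T>0$, $\varphi_0\in L^2(\Omega)$ and $\omega\in\R^k$, there is $U\in C_c^\infty(0,T;\R^m)$ such that the solution of \eqref{ch1}--\eqref{ch3} satisfies \eqref{target}.
\item For some $T>0$ and some $\varphi_0\in L^2(\Omega)$, the targets $\omega$ that can be reached with controls in $L^2(0,T;\R^m)$ are dense in $\R^k$.
\end{enumerate}
If they hold and $T\le1$, the control in ii) can be chosen so that
\begin{equation}\label{cost}
\|U\|_{L^2(0,T)}\le C\big(|\omega|^2+\|\varphi_0\|^2+T^{-1}\big),
\end{equation}
where $C$ depends only on $\Omega$, $\beta$, the sources and the weights.
\end{theorem}

\begin{proof}
Clearly ii) implies iii). Suppose that i) fails, so that a nontrivial combination $\eta=\sum c_i\eta_i$ has $\eta^G=0$. For $h\in G$, the function $\varphi\circ h$ is a solution with the same control and the same mean as $\varphi$. By \eqref{contr},
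\[
|(\varphi(T),\eta)|=\Big|\int_G\big(\varphi(T)-\varphi(T)\circ h,\eta\big)\,dh\Big|\le Ce^{CT}\|\varphi_0\|\,\|\eta\|_V
\]
for every control. The reachable targets thus lie in a slab, and iii) fails.

Assume i). Then the map $\ell(v)=(\langle v,\eta_i\rangle)_{1\le i\le k}$, which is defined on $V'$, sends $V'_G$ onto $\R^k$. We apply Proposition \ref{induct} with target $0$ and $d=0$. It gives $\alpha>0$, $\Theta>0$ and controls $u_a$, depending continuously on $a\in D=\{|a|\le\alpha\}$, such that $|\ell(v_a)-a|\le\alpha/4$. After a cut-off and a mollification that do not depend on $a$, we have $u_a\in C_c^\infty(0,\Theta;\R^m)$ and $|\ell(v_a)-a|\le\alpha/2$.

Let $v_a^\epsilon$ be the solution of \eqref{che} with control $u_a$ and initial state $v_0\in H$. By Lemma \ref{limit} and the compactness of $D$, there is $\epsilon_0>0$ such that
\[
|\ell(v_a^\epsilon(\Theta))-a|\le\frac{3\alpha}4\qquad\text{for }a\in D,\quad0<\epsilon\le\epsilon_0,\quad\|v_0\|\le\epsilon_0 .
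\]

Given $T$, $\varphi_0$ and $\omega$, we take $M>0$ large and use no control up to the time $T_0=T-\Theta/(3M^2)$. The uncontrolled solution is bounded in $H$ on $[0,T]$. So we can choose $M$ such that
\[
T_0\ge0,\qquad M^{-2}\le\epsilon_0,\qquad\|\varphi(T_0)\|\le\epsilon_0M,\qquad|\omega|\le\alpha M/4 .
\]
Put $\epsilon=M^{-2}$ and $v_0=\varphi(T_0)/M$. The continuous map
\[
a\mapsto a-\ell(v_a^\epsilon(\Theta))+\omega/M
\]
sends $D$ into itself, so it has a fixed point $a$. On $(T_0,T)$ we apply the control $U(t)=3M^3u_a(3M^2(t-T_0))$. Then $\varphi(T)=Mv_a^\epsilon(\Theta)$, and $\ell(\varphi(T))=\omega$. This proves ii).

For $T\le1$ we may take $M=C(|\omega|+\|\varphi_0\|+T^{-1/2})$. Since $\|U\|_{L^2}=\sqrt3\,M^2\|u_a\|_{L^2}$, estimate \eqref{cost} follows.
\end{proof}

\begin{coro}\label{cor}
In the setting of Theorem \ref{main}, the following statements hold.
\begin{enumerate}[label=\alph*)]
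\item Property ii) holds for every finite linearly independent family of weights in $H^1(\Omega)$ if and only if $G$ is trivial.
\item The group $G$ is trivial if three of the sources are not collinear. For a single source it is trivial at every position if $\Omega$ has no symmetry, and at every position outside finitely many lines if $\Omega$ is neither a disc nor a concentric annulus.
\item Let $x_1,\dots,x_k\in\Omega$ lie in distinct orbits of $G$. There is $\rho>0$ such that ii) holds for all weights $\eta_i\in H^1(\Omega)$ that have nonzero integral and are supported in $B(x_i,\rho)$.
\end{enumerate}
\end{coro}

\begin{proof}
If $G$ is trivial, then $\eta^G=\eta$. If $h\in G$ is not the identity, there is a nonzero weight of the form $\eta-\eta\circ h$, and its average is zero. This proves a). An isometry other than the identity fixes at most a line, and the isometry group of $\Omega$ is finite unless $\Omega$ is invariant under all rotations about a point. This proves b). In c), the functions $\eta_i^G$ are nonzero, and their supports are disjoint when $\rho$ is small.
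\end{proof}

\begin{remark}
The conclusion depends on the cubic term. For the system linearised at a constant state, the coefficient of an eigenfunction that vanishes at all the sources is not affected by the control. If $\Omega$ is invariant under a rotation of order three, it has multiple eigenvalues, and such an eigenfunction exists for \emph{every} position of a single source. If moreover $\Omega$ is neither a disc nor a concentric annulus, Corollary \ref{cor} shows that a single source outside finitely many lines nevertheless controls any finite number of Fourier coefficients of the nonlinear system.
\end{remark}

\end{document}
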